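\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dvg}{\operatorname{div}}
\newcommand{\Hcurl}{H(\mathrm{curl})}
\newcommand{\Hdiv}{H(\mathrm{div})}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\N}{\mathrm{N}^{0}}
\newcommand{\RTN}{\mathrm{RTN}^{0}}
\newcommand{\eps}{\varepsilon}

\title[The multilevel CBS estimate in $\Hcurl$ and $\Hdiv$]
{A short proof of the multilevel CBS estimate in two-dimensional $\Hcurl$ and in $\Hdiv$ on uniform Cartesian meshes}
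\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short proof is given of Tomar's theorem on the first reduce splitting of the lowest order Nedelec space in two dimensions and the lowest order Raviart-Thomas-Nedelec space in three dimensions. For uniform meshes of squares or cubes, constant positive coefficients and natural boundary conditions, the theorem states that the constant $\gamma$ in the strengthened Cauchy-Bunyakowski-Schwarz (CBS) inequality satisfies $\gamma^{2}<3/8$ and $\gamma^{2}<1/2$, respectively, on every level, and that it decreases strictly under coarsening. The reflections of a macro-element reduce the local eigenproblem to the minimization of a sum of squares. One scalar identity then gives both the bound and the monotonicity. The argument needs no computer algebra, and it covers $\Hdiv$ in all dimensions $d\ge2$ at once, with the sharp bound $\gamma^{2}<3(d-1)/(4d)$.
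\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Intro}

Let $\Omega\subset\R^{d}$, $d\ge2$, be a Lipschitz domain made up of finitely many cells of a uniform Cartesian grid. We are concerned with the bilinear form
\begin{equation}
\mA(\bu,\bv):=\alpha(\bu,\bv)+\beta(\mX\bu,\mX\bv),\qquad 0<\alpha,\beta<\infty,
\label{eq:ModProb}
\end{equation}
with natural boundary conditions. Here $\alpha$ and $\beta$ are constants, $(\cdot,\cdot)$ is the $L^{2}(\Omega)$ inner product, and $\mX$ is the divergence or, if $d=2$, the scalar curl. The form is discretized by lowest order Raviart-Thomas-Nedelec elements in the first case and by lowest order Nedelec elements in the second.

Efficient solvers for such problems include multigrid methods \cite{AFW,Hiptmair} and auxiliary space preconditioners \cite{HX}. Another option is the algebraic multilevel iteration (AMLI) of Axelsson and Vassilevski \cite{AV1,AV2}. It splits the discrete space into two subspaces on every level, and its convergence depends on the cosine $\gamma$ of the angle between them, known as the strengthened Cauchy-Bunyakowski-Schwarz (CBS) constant. See \cite{AG,EV} for the general theory of this constant, and \cite{AB} for short derivations of bounds for conforming elements.

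The splitting studied here is the \emph{first reduce} splitting into differences and aggregates. It was developed for Crouzeix-Raviart elements by Blaheta, Margenov and Neytcheva \cite{BMN}, and for Rannacher-Turek elements by Georgiev, Kraus and Margenov \cite{GKM2,GKM3}. Kraus and Tomar \cite{KT} analyzed it for the two-dimensional Raviart-Thomas space. Tomar \cite{Tomar} treated two-dimensional $\Hcurl$ and three-dimensional $\Hdiv$. The main theorem of \cite{Tomar} states that $\gamma^{2}<3/8$ and $\gamma^{2}<1/2$, respectively, on all levels and for all $\alpha$ and $\beta$, and that $\gamma$ decreases strictly from each level to the next coarser one.

We know of no proof of this theorem other than the original one. That proof reduces macro-element matrices of orders $12$ and $36$ symbolically, referring to computer algebra for the latter. It then bounds the two resulting rational expressions by separate inductions, which rest on lengthy polynomial identities. For the monotonicity in three dimensions the details are omitted, and a verification by cylindrical algebraic decomposition is suggested.

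In this paper we prove the whole theorem by hand, using no result of \cite{Tomar}. The argument is the same for all $d$ and rests on two observations. First, the reflections of a macro-element decouple its energy, and the differences interact with the aggregates only through $d$ copies of one sum of squares. Minimizing this sum gives both the coarse element matrix and the local CBS constant. Second, after $\ell$ coarsening steps the square of this constant has the form $(d-1)/(R_{\ell}(m_{\ell}+d))$, where $m_{\ell}$ increases and $4R_{\ell+1}=R_{\ell}+f_{\ell}$ with increasing $f_{\ell}$. Monotonicity follows by taking differences, and the bound then has to be checked on the finest level only. We also show that the global and local constants are equal. This is needed to carry the monotonicity over to the global constant, since the usual local argument gives only an inequality.

Decoupling a finite element problem by its symmetry group is a classical device, see e.g.\ \cite{Bossavit}. The description of $\gamma$ by Schur complements is also standard \cite{EV}. For $d=2,3$, our recursion and our formula for the local constant are those of \cite{Tomar} in other variables (Remark~\ref{rem:Dictionary}). What is new is their derivation and their analysis.

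Section~\ref{sec:Discrete} puts both element matrices into a common form. Section~\ref{sec:AMLI} defines the splitting and gives the proof, in Section~\ref{sec:Local}. Section~\ref{sec:Conclusion} concludes.

\section{Finite element discretization}
\label{sec:Discrete}

Let $\mT^{(0)}$ be a uniform Cartesian mesh of $\Omega$. For $1\le k\le L$, let $\mT^{(k)}$ be obtained by cutting every cube of $\mT^{(k-1)}$ into $2^{d}$ equal cubes. The cubes of $\mT^{(L)}$ have side $h$. When $d=2$, cubes and faces mean squares and edges.

\subsection{Raviart-Thomas-Nedelec elements}
\label{sec:RTN}

A field $\bv$ belongs to $\RTN$ if its normal component is continuous across the faces of $\mT^{(L)}$ and, on each element $K$, the component $v_{i}$ is an affine function of the $i$th coordinate alone. The degrees of freedom are the fluxes through the faces, taken in the positive coordinate directions. Let $u_{i}^{-}$ and $u_{i}^{+}$ be the fluxes through the lower and the upper face of $K$ in direction $i$, and put
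\begin{equation}
\sigma_{i}=u_{i}^{+}+u_{i}^{-},\qquad \delta_{i}=u_{i}^{+}-u_{i}^{-},\qquad i=1,\dots,d.
\label{eq:SigmaDelta}
\end{equation}
Then $v_{i}=h^{1-d}(\sigma_{i}/2+\delta_{i}t_{i})$, where $t_{i}\in[-1/2,1/2]$ is the scaled $i$th coordinate. Hence
\[
\int_{K}v_{i}^{2}=h^{2-d}\Bigl(\frac{\sigma_{i}^{2}}{4}+\frac{\delta_{i}^{2}}{12}\Bigr),
\qquad
\int_{K}(\dvg\bv)^{2}=h^{-d}(\delta_{1}+\dots+\delta_{d})^{2}.
\]
For $p,q>0$ define the positive definite quadratic form
\begin{equation}
Q_{p,q}(\sigma,\delta):=p|\sigma|^{2}+q|\delta|^{2}+(\delta_{1}+\dots+\delta_{d})^{2},
\qquad \sigma,\delta\in\R^{d}.
\label{eq:Q}
\end{equation}
The quadratic form of the element matrix, which we call the element energy, is then
\begin{equation}
\mA_{K}(\bv,\bv)=\beta h^{-d}\,Q_{e/4,\,e/12}(\sigma,\delta),\qquad e:=\alpha h^{2}/\beta>0.
\label{eq:Element}
\end{equation}

\subsection{Nedelec elements}
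\label{sec:N}

For $d=2$, the rotation $(v_{1},v_{2})\mapsto(v_{2},-v_{1})$ maps the lowest order Nedelec space $\N$ onto $\RTN$. It preserves the $L^{2}$ inner product and turns $\curl\bv=\partial_{1}v_{2}-\partial_{2}v_{1}$ into the divergence. The tangential edge moments become fluxes, up to a sign that is the same for all parallel edges. The rotation therefore also preserves the splitting defined below, and it is enough to treat $\RTN$.

\section{Algebraic multilevel iteration}
\label{sec:AMLI}

The method starts from the stiffness matrix $A^{(L)}$ and constructs $A^{(L-1)},\dots,A^{(0)}$ in turn. We describe one step, as in \cite{KT,Tomar}. Suppose that $A^{(k)}$ is assembled from symmetric positive definite element matrices and acts on vectors $u$ with one flux for each face of $\mT^{(k)}$. The energy of $u$ is $E(u):=u^{T}A^{(k)}u$.

\subsection{Hierarchical basis}
\label{sec:HB}

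A \emph{macro-element} $G$ is a cube of $\mT^{(k-1)}$, viewed as a union of $2^{d}$ cubes of $\mT^{(k)}$. The basis functions of the faces inside $G$ are called \emph{interior} and are left unchanged. Each face of $G$ carries $2^{d-1}$ basis functions. They are replaced by their arithmetic mean, the \emph{aggregate}, and by a basis of their linear combinations with coefficient sum zero, the \emph{differences}. The choice of the latter basis plays no role.

The new coordinates of a vector $u$ have a simple meaning. On a face of $G$, the aggregate coordinate is the sum of the $2^{d-1}$ fine fluxes, which we call the \emph{coarse flux}. The difference coordinates vanish exactly when these fine fluxes are equal.

\subsection{Hierarchical splitting}
\label{sec:Splitting}

Write $A^{(k)}$ in the hierarchical basis and eliminate the interior unknowns exactly. The remaining matrix is
\[
B=\begin{bmatrix}B_{11}&B_{12}\\ B_{21}&B_{22}\end{bmatrix},
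\]
where the indices $1$ and $2$ refer to differences and aggregates. The coarse matrix is $A^{(k-1)}:=B_{22}$, and the CBS constant of level $k$ is
\begin{equation}
\gamma=\gamma^{(k)}:=\max_{v,w\neq0}\frac{v^{T}B_{12}w}{(v^{T}B_{11}v)^{1/2}(w^{T}B_{22}w)^{1/2}}.
\label{eq:Gamma}
\end{equation}
Equivalently, $\gamma=\cos(\mV_{1},\mV_{2})$ in the energy inner product. Here $\mV_{1}$ is spanned by the interior functions and the differences, and $\mV_{2}$ by the aggregates after orthogonalization against the interior functions.

Let $S:=B_{22}-B_{21}B_{11}^{-1}B_{12}$. Maximizing over $v$ in \eqref{eq:Gamma} by the Cauchy-Schwarz inequality gives
\begin{equation}
1-\gamma^{2}=\min_{w\neq0}\frac{w^{T}Sw}{w^{T}B_{22}w}.
\label{eq:Rayleigh}
\end{equation}
Taking a Schur complement amounts to minimizing over the eliminated unknowns. Therefore
\begin{subequations}
\label{eq:Min}
\begin{align}
w^{T}Sw&=\min\{E(u): u\text{ has coarse fluxes }w\},\label{eq:MinS}\\
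w^{T}B_{22}w&=\min\{E(u): u\text{ has coarse fluxes }w\text{ and zero differences}\}.\label{eq:MinB}
\end{align}
\end{subequations}

The same construction on a single macro-element defines $B_{G,22}$, $S_{G}$ and $\gamma_{G}=\gamma_{G}^{(k)}$, and \eqref{eq:Rayleigh}--\eqref{eq:Min} hold for them too. Let $w_{G}$ be the restriction of $w$ to the faces of $G$. Then
\begin{equation}
w^{T}B_{22}w=\sum_{G}w_{G}^{T}B_{G,22}w_{G},
\qquad
w^{T}Sw\ge\sum_{G}w_{G}^{T}S_{G}w_{G}.
\label{eq:Assembly}
\end{equation}
The equality holds because only interior fluxes are free in \eqref{eq:MinB}. The inequality holds because a vector admissible in \eqref{eq:MinS} is admissible on each $G$. In particular, the $B_{G,22}$ are the element matrices of level $k-1$, and $\gamma\le\max_{G}\gamma_{G}$.

The method does not split level $0$, but the theorem of \cite{Tomar} includes this level. We let $\gamma_{G}^{(0)}$ be the constant of a macro-element formed from $2^{d}$ elements of level $0$. If $\mT^{(0)}$ can be coarsened once more, $\gamma^{(0)}$ is defined by \eqref{eq:Gamma}; otherwise it stands for $\gamma_{G}^{(0)}$.

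\subsection{Local analysis}
\label{sec:Local}

We begin with the sequences that will describe the element matrices. They do not depend on $d$.

\begin{lemma}
\label{lem:Seq}
For $e>0$ let $p_{0}=e/4$, $q_{0}=e/12$, and
\begin{equation}
m_{\ell}=p_{\ell}+q_{\ell},\qquad
p_{\ell+1}=\frac{4p_{\ell}(1+q_{\ell})}{1+m_{\ell}},\qquad
q_{\ell+1}=m_{\ell},\qquad \ell=0,1,\dots.
\label{eq:Seq}
\end{equation}
Then $m_{\ell}$ and $R_{\ell}:=m_{\ell}(1+q_{\ell})/p_{\ell}$ are positive and strictly increasing.
\end{lemma}

\begin{proof}
All terms are positive, so $m_{\ell+1}=m_{\ell}+p_{\ell+1}>m_{\ell}$. Put $s_{\ell}=p_{\ell}/(1+q_{\ell})$, so that $R_{\ell}=m_{\ell}/s_{\ell}$. Since $1+m_{\ell}=(1+q_{\ell})(1+s_{\ell})$, we have
\[
p_{\ell+1}=\frac{4p_{\ell}}{1+s_{\ell}},\qquad
s_{\ell+1}=\frac{p_{\ell+1}}{1+m_{\ell}}=\frac{4s_{\ell}}{(1+s_{\ell})^{2}}\le1.
\]
Hence $R_{\ell+1}=(p_{\ell+1}+m_{\ell})/s_{\ell+1}=1+m_{\ell}+m_{\ell}(1+s_{\ell})^{2}/(4s_{\ell})$, that is,
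\begin{equation}
4R_{\ell+1}=R_{\ell}+f_{\ell},\qquad f_{\ell}:=4+6m_{\ell}+m_{\ell}s_{\ell}.
\label{eq:Key}
\end{equation}
As $s_{0}=3q_{0}/(1+q_{0})<3$, all $s_{\ell}$ are less than $3$. Thus
\[
m_{\ell}s_{\ell}<(1+m_{\ell})s_{\ell}=(1+s_{\ell})p_{\ell}<4p_{\ell}<4p_{\ell+1},
\]
and so $f_{\ell+1}>4+6m_{\ell}+6p_{\ell+1}>f_{\ell}$.

Now $3R_{0}=4+m_{0}<f_{0}$, so \eqref{eq:Key} gives $R_{1}>R_{0}$. Since $f_{\ell}$ increases, \eqref{eq:Key} also shows that $R_{\ell+1}>R_{\ell}$ implies $R_{\ell+2}>R_{\ell+1}$.
\end{proof}

Next we solve the two problems \eqref{eq:Min} on a macro-element. We use the following form of the Cauchy-Schwarz inequality: for positive weights $c_{j}$,
\begin{equation}
\min\Bigl\{\sum_{j}c_{j}t_{j}^{2}:\ \sum_{j}t_{j}=t\Bigr\}=t^{2}\Big/\sum_{j}c_{j}^{-1}.
\label{eq:CS}
\end{equation}

\begin{lemma}
\label{lem:Macro}
Suppose that every element of $G$ has the energy $Q_{p,q}$, where $p,q>0$. Put
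\[
m=p+q,\qquad \theta=\frac{m}{m+d-1},\qquad P(t)=\frac{4p(q+t)}{m+t}.
\]
Let $\sigma$ and $\delta$ be formed as in \eqref{eq:SigmaDelta} from the coarse fluxes $w=(w_{i}^{\pm})$ of $G$. Then
\begin{equation}
w^{T}B_{G,22}w=2^{-d}Q_{P(1),m}(\sigma,\delta),\qquad
w^{T}S_{G}w=2^{-d}Q_{P(\theta),m}(\sigma,\delta),
\label{eq:BS}
\end{equation}
and
\begin{equation}
\gamma_{G}^{2}=\frac{(d-1)\,p}{(1+q)\,m\,(m+d)}.
\label{eq:GammaG}
\end{equation}
If all elements of the mesh have this energy, then $\gamma=\gamma_{G}$.
\end{lemma}

\begin{proof}
\emph{Decoupling.} Place the origin at the center of $G$, and label each element by the sign vector $\eps\in\{-1,1\}^{d}$ of its center. The element $\eps$ has two faces normal to the $i$th axis, one on $\partial G$ and one inside $G$. Let $x_{i}(\eps)$ and $y_{i}(\eps)$ be the respective fluxes, multiplied by $\eps_{i}$. Then $u_{i}^{+}-u_{i}^{-}=x_{i}-y_{i}$ and $u_{i}^{+}+u_{i}^{-}=\eps_{i}(x_{i}+y_{i})$, so the element has the energy $Q_{p,q}(x(\eps)+y(\eps),x(\eps)-y(\eps))$.

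The Walsh functions $\eps_{I}=\prod_{i\in I}\eps_{i}$, $I\subseteq\{1,\dots,d\}$, form an orthogonal basis of the functions on $\{-1,1\}^{d}$. Define $x^{I}=\sum_{\eps}\eps_{I}\,x(\eps)\in\R^{d}$, and likewise $y^{I}$. By Parseval's identity, the energy of $G$ is
\begin{equation}
2^{-d}\sum_{I}Q_{p,q}(x^{I}+y^{I},\,x^{I}-y^{I}).
\label{eq:Parseval}
\end{equation}
The constraints take the following form.
\begin{enumerate}
\item[(a)] Neighboring elements agree on their common flux exactly when each $y_{i}$ is odd in $\eps_{i}$. This means that $y_{i}^{I}=0$ for $i\notin I$.
\item[(b)] The coarse fluxes are $w_{i}^{\pm}=\pm\sum_{\eps:\,\eps_{i}=\pm1}x_{i}(\eps)$. Prescribing them means that $x_{i}^{\emptyset}=\delta_{i}$ and $x_{i}^{\{i\}}=\sigma_{i}$.
\item[(c)] The differences vanish exactly when each $x_{i}$ depends on $\eps_{i}$ only. This means that all $x_{i}^{I}$ not listed in (b) are zero.
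\end{enumerate}
For $S_{G}$ we minimize \eqref{eq:Parseval} under (a) and (b), and for $B_{G,22}$ under (a), (b) and (c). Each constraint fixes individual coefficients, so the terms of \eqref{eq:Parseval} can be minimized separately.

\emph{Minimization.} In both problems the terms with $|I|\ge2$ have minimum zero, and the term $I=\emptyset$ equals $Q_{p,q}(\delta,\delta)=m|\delta|^{2}+(\sum_{i}\delta_{i})^{2}$. For $I=\{i\}$ write $\eta=y_{i}^{\{i\}}$ and $z_{j}=x_{j}^{\{i\}}$, $j\neq i$. This term is
\begin{equation}
p(\sigma_{i}+\eta)^{2}+q(\sigma_{i}-\eta)^{2}
+\Bigl[\,m\sum_{j\neq i}z_{j}^{2}+\Bigl(\sigma_{i}-\eta+\sum_{j\neq i}z_{j}\Bigr)^{2}\,\Bigr].
\label{eq:Mode}
\end{equation}
For $B_{G,22}$ the $z_{j}$ vanish, and the bracket is $(\sigma_{i}-\eta)^{2}$. For $S_{G}$ they are free. Applying \eqref{eq:CS} to the $d-1$ numbers $-z_{j}$ and the number $\sigma_{i}-\eta+\sum_{j\neq i}z_{j}$ shows that the bracket then has minimum $\theta(\sigma_{i}-\eta)^{2}$. With $t=1$ and $t=\theta$, respectively, a second use of \eqref{eq:CS} gives
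\[
\min_{\eta}\bigl\{p(\sigma_{i}+\eta)^{2}+(q+t)(\sigma_{i}-\eta)^{2}\bigr\}
=\frac{(2\sigma_{i})^{2}}{p^{-1}+(q+t)^{-1}}=P(t)\,\sigma_{i}^{2}.
\]
Summing over $I$ proves \eqref{eq:BS}.

The two forms in \eqref{eq:BS} differ only in the coefficient of $|\sigma|^{2}$, and $P(\theta)<P(1)$. Hence the quotient in \eqref{eq:Rayleigh} is smallest when $\delta=0$, and
\[
\gamma_{G}^{2}=1-\frac{P(\theta)}{P(1)}
=\frac{p}{1+q}\cdot\frac{1-\theta}{m+\theta}
=\frac{p}{1+q}\cdot\frac{d-1}{m(m+d)}.
\]

\emph{The global constant.} We know from \eqref{eq:Assembly} that $\gamma\le\gamma_{G}$. For the converse, take the minimizer for $S_{G}$ with $\delta=0$ and $\sigma=(1,0,\dots,0)$. Only its coefficients with $I=\{1\}$ can be nonzero, so its outward fluxes are $x(\eps)=\eps_{1}\xi$ for some $\xi\in\R^{d}$. Thus the outward fluxes at corresponding places of two opposite faces of $G$ are opposite in direction $1$ and equal in every other direction.

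Index the macro-elements by their grid positions $n\in\mathbb{Z}^{d}$. On each of them place a translate of this minimizer, multiplied by $(-1)^{n_{2}+\dots+n_{d}}$. The two outward fluxes on any shared fine face then cancel, so the pieces define a global vector $u$. Its coarse fluxes $w\neq0$ satisfy, by \eqref{eq:MinS} and \eqref{eq:Assembly},
\[
w^{T}Sw\le E(u)=\sum_{G}w_{G}^{T}S_{G}w_{G}=(1-\gamma_{G}^{2})\,w^{T}B_{22}w.
\]
By \eqref{eq:Rayleigh}, $\gamma\ge\gamma_{G}$.
\end{proof}

The two lemmas give the main result. Its cases $\N$ with $d=2$ and $\RTN$ with $d=3$ contain the main theorem of \cite{Tomar}.

\begin{theorem}
\label{thm:Gamma}
Let the form \eqref{eq:ModProb}, with constants $0<\alpha,\beta<\infty$ and natural boundary conditions, be discretized on the uniform mesh $\mT^{(L)}$, either by $\N$ with $d=2$ or by $\RTN$ with $d\ge2$. Then, for $\ell=0,\dots,L$, the elements of level $L-\ell$ have the energy $\beta(2^{\ell}h)^{-d}Q_{p_{\ell},q_{\ell}}$, and
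\begin{equation}
\bigl(\gamma^{(L-\ell)}\bigr)^{2}=\bigl(\gamma_{G}^{(L-\ell)}\bigr)^{2}=\frac{d-1}{R_{\ell}\,(m_{\ell}+d)},
\label{eq:Formula}
\end{equation}
where the sequences are those of Lemma~\ref{lem:Seq} with $e=\alpha h^{2}/\beta$. Moreover,
\begin{equation}
\gamma^{(0)}<\gamma^{(1)}<\dots<\gamma^{(L)}<\sqrt{\Theta},\qquad \Theta:=\frac{3(d-1)}{4d}.
\label{eq:Chain}
\end{equation}
In particular, $\Theta=3/8$ for $d=2$ and $\Theta=1/2$ for $d=3$. No smaller constant is valid for all $\alpha$ and $\beta$.
\end{theorem}

\begin{proof}
By Section~\ref{sec:N} it suffices to consider $\RTN$. A common positive factor in the element energies multiplies $B_{G,22}$ and $S_{G}$ by that factor and leaves the CBS constants unchanged. The map $(p,q)\mapsto(P(1),m)$ in \eqref{eq:BS} is the recursion \eqref{eq:Seq}, so the element energies follow from \eqref{eq:Element} by induction. Lemma~\ref{lem:Macro} then gives \eqref{eq:Formula}, whose right-hand side decreases strictly in $\ell$ by Lemma~\ref{lem:Seq}. Finally,
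\[
\bigl(\gamma^{(L)}\bigr)^{2}=\frac{3(d-1)}{4\,(1+e/12)\,(d+e/3)},
\]
which is less than $\Theta$ and tends to $\Theta$ as $e\to0$.
\end{proof}

\begin{remark}
\label{rem:Dictionary}
The matrix entries used in \cite{Tomar} are $a_{\ell}=6(1+m_{\ell})$ and $b_{\ell}=6(p_{\ell}-q_{\ell}-1)$. In these variables $a_{0}=2e+6$ and $b_{0}=e-6$, the recursion \eqref{eq:Seq} reads $b_{\ell+1}=-b_{\ell}^{2}/a_{\ell}$, $a_{\ell+1}=2a_{\ell}+b_{\ell+1}$, and \eqref{eq:Formula} becomes
\[
\bigl(\gamma^{(L-\ell)}\bigr)^{2}=\frac{36(d-1)(a_{\ell}+b_{\ell})}{(a_{\ell}-6)(a_{\ell}+6d-6)(a_{\ell}-b_{\ell})}.
\]
For $d=2$ and $d=3$ these are the two expressions obtained there.
\end{remark}

\begin{remark}
\label{rem:Jumps}
Suppose that $\alpha$ and $\beta$ are only constant on each cube of $\mT^{(0)}$, or that the degrees of freedom are set to zero on some boundary faces of $\mT^{(0)}$. On the levels $1\le k\le L$, \eqref{eq:Assembly} still holds and the coefficients are constant on each macro-element. Hence $\gamma^{(k)}\le\max_{G}\gamma_{G}^{(k)}<\sqrt{\Theta}$ on these levels. In this setting we claim neither equality nor monotonicity for the global constants.
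\end{remark}

\section{Conclusion}
\label{sec:Conclusion}

On uniform Cartesian meshes, the multilevel CBS estimate of \cite{Tomar} follows from the minimization of \eqref{eq:Mode} and from the identity \eqref{eq:Key}. The dimension affects the constant only through the number $d-1$ of variables $z_{j}$ in \eqref{eq:Mode}, which explains the two values $3/8$ and $1/2$. Since $\Theta<3/4$, the stabilization condition $1/\sqrt{1-\gamma^{2}}<\nu$ of multiplicative AMLI \cite{AV1,AV2} holds with polynomial degree $\nu=2$, that is, for the $W$-cycle, in every case covered by Theorem~\ref{thm:Gamma}.

\end{document}
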